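# Winning Strategies from Cyclic Proofs with Theory Cuts: An Exact Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsukada and Unno interpret a solver for linear-arithmetic safety games as a search for a cyclic proof. We determine how much computing power is needed to win a game that has such a proof, assuming that all cut formulas are arithmetic constraints. If the fixed-point predicate is unfolded only in sequents that contain it once, there is a winning strategy definable in linear arithmetic. In contrast, we construct a game whose proof has at most two occurrences per sequent and whose winning strategies all compute a *jump descent*: an infinite descending sequence of Turing jumps, together with the reductions. In particular, none of these strategies is hyperarithmetic. The bound is exact: any jump descent computes, non-uniformly, a winning strategy for every game provable with such cuts.

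## 1 Introduction

A game solver usually has two tasks: to decide who wins, and to produce a strategy. The procedure of Farzan and Kincaid [8] addresses both for games defined in linear arithmetic. Tsukada and Unno [20, Section 6] observed that it can be read as a search for a cyclic proof of

$$\iota(s)\vdash(\nu W)(s),$$

where $\iota$ describes the initial states and $\nu W$ is the winning region. They also ask whether ideas from general cyclic-proof search, such as the global trace condition, can be brought back to verification.

This paper studies how far that programme can go for games if a strategy is still wanted. Principle 1 of [20] keeps a single occurrence of the fixed-point predicate in each open sequent. The proof system itself imposes no such restriction, and a sequent may describe several simultaneous plays.

We allow *theory cuts*, that is, cuts on formulas without fixed points. The rules for symbolic execution and abstraction in [20] use cuts of this kind. Call a game *provable* if the above sequent has a cyclic proof with no other cuts. The *width* of a proof is the largest number of occurrences of $\nu W$ in one of its sequents. Write $X'$ for the halting problem relative to $X$, and $\Phi_e^X$ for the $e$-th program with oracle $X$.

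**Definition 1.1.** A *jump descent* is a sequence $(X_n,e_n)_{n\in\mathbb N}$ of sets and programs such that $X_{n+1}'=\Phi_{e_n}^{X_n}$ for every $n$.

**Theorem 1.2.** *Fix linear integer arithmetic or linear rational arithmetic. There is a safety game $G_*$ that has a cyclic proof of width two with only theory cuts, such that the following are equivalent for every oracle $Y$.*

1. *For every provable game, some winning strategy is computable from $Y$.*
2. *Some winning strategy for $G_*$ is computable from $Y$.*
3. *Some jump descent is computable from $Y$.*

Together with two complementary results, this gives the following picture.

- Proofs that follow Principle 1 yield definable strategies (Proposition 3.2).
- With one more occurrence of $\nu W$, synthesis can fail completely. Every winning strategy for $G_*$ computes every hyperarithmetic set, so no iteration of the halting problem along a computable ordinal suffices to win it.
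- Further occurrences cost nothing more. A winning strategy for $G_*$ computes one for every provable game, of any width.
- The upper bound depends on the existence of a proof. Some oracle wins all provable games but fails on another winnable game (Theorem 5.3).

Computable games without hyperarithmetic winning strategies are classical [2]. Our contribution is the matching pair of bounds for games certified by cyclic proofs. The key observation is that a cyclic proof supplies *counterplay*: every strategy of the opponent is defeated by a play computable from that strategy. Both bounds then use a self-referential tree, whose branches are solutions of a game played along that same tree.

*Organization of this paper.* Section 2 fixes the setting, and Section 3 extracts counterplay from proofs. Sections 4 and 5 prove the lower and upper bounds. Section 6 discusses related work and Section 7 concludes.

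## 2 Background

### 2.1 Safety Games over Linear Arithmetic

Let $\mathcal D$ be $\mathbb Z$ or $\mathbb Q$. A *constraint* is a first-order formula over $(\mathcal D,0,1,+,-,<)$. Truth of a constraint under a given assignment is decidable. States $s,t$ and actions $a,b$ are tuples over $\mathcal D$. All finite objects are coded by natural numbers.

Following [20], a *game* consists of constraints $\iota(s)$ and $\tau(s,a,b,t)$, where $\tau$ is the graph of a partial function $t=\mathit{next}(s,a,b)$. We may assume that every displayed variable occurs in $\tau$.

Player 1 selects a state satisfying $\iota$. In each round Player 0 chooses $a$, then Player 1 chooses $b$, and the state becomes $\mathit{next}(s,a,b)$. Player 0 loses if this value is undefined, and wins every infinite play. Her winning region $\nu W$ is the greatest solution of

$$W(s)\iff\exists a.\,\forall b.\,\exists t.\ \tau(s,a,b,t)\wedge W(t).\tag{1}$$

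A *strategy* maps finite histories to actions. A *winning strategy* always means one for Player 0 that wins from all initial states. An oracle *wins* a game if it computes a winning strategy. The program that does so may depend on both the game and the oracle.

### 2.2 Cyclic Proofs with Theory Cuts

We use the calculus of [20]. It is the classical sequent calculus with equality, substitution, weakening, exchange and contraction, extended by unfolding rules. In particular, ($\nu$-R), read upwards, replaces $(\nu W)(s)$ on the right of a sequent by the right-hand side of (1). Any valid sequent of constraints may be used as a leaf. **Throughout the paper, cut formulas are constraints.**

A *pre-proof* is a finite derivation in which each remaining leaf is linked to an internal node with the same sequent. A *trace* follows a formula occurrence upwards along a path. A pre-proof is a *proof* if it satisfies the global trace condition: on a tail of every infinite path, some trace is principal in ($\nu$-R) infinitely often.

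In a proof of $\iota(s)\vdash(\nu W)(s)$, call an occurrence of a formula containing $\nu W$ a *board*. Inspection of the rules gives three facts.

- Boards occur only on the right.
- A board is either an atom $(\nu W)(s)$ or its unfolding with an initial part of the quantifier prefix instantiated.
- Every board in a premise comes from exactly one board in the conclusion, its *parent*.

The width is thus the largest number of boards in a sequent.

### 2.3 Jump Descents

The next fact is essentially due to Enderton and Putnam [7]. We include the short argument.

**Proposition 2.1.** *An oracle that computes a jump descent computes every hyperarithmetic set. Hence it is not hyperarithmetic.*

*Proof.* Let $H_o$ be the iterated jump indexed by an ordinal notation $o$. A set is hyperarithmetic when it is computable from some $H_o$. We use the standard fact that $H_o$ is the unique solution of a $\Pi^0_2$ condition given uniformly in $o$ [17, Chapter II].

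We show by induction on $o$ that $H_o\le_T X_n$ for all $n$. At a successor, $H_o'\le_T X_{n+1}'\le_T X_n$. At a limit, the set is the join of a computable sequence of earlier levels, each computable from $X_{n+2}$. The oracle $X_{n+2}''$ finds programs for them by testing totality and the $\Pi^0_2$ conditions. This suffices because $X_{n+2}''\le_T X_n$.

If the oracle were hyperarithmetic, its jump would be too, and it would compute its own jump. ∎

## 3 Counterplay from Cyclic Proofs

### 3.1 Playing a Proof against a Strategy

We start with an effective version of the soundness argument. An assignment *refutes* a node if it makes all constraints on the left true and all constraints on the right false. Boards are ignored in this definition.

**Lemma 3.1 (Counterplay).** *Consider a node of a proof whose only board is $(\nu W)(s)$, and an assignment $V$ that refutes it. Let $\beta$ be a strategy of Player 1 from $V(s)$. Then $\beta$ computes an infinite play that follows $\beta$. Moreover, every state of this play is the value of the argument of the principal atom at some ($\nu$-R) node, under an assignment that refutes that node.*

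*Proof.* We walk upwards through the proof, following links, and maintain an assignment that refutes the current node. Each board carries a *record*: a finite play that follows $\beta$ and ends in the value of the board's argument $s$. We also maintain that any instantiated coordinates of $b$ agree with the answer of $\beta$ to that record and the value of $a$.

For a rule acting on a constraint, including a cut, local soundness provides a premise and an assignment refuting it. The values of the terms in boards are unchanged, and any required witness can be found by search. For substitution, we compose the assignment with the substitution. Structural rules copy, move or discard records with their boards.

There are three cases for a logical rule acting on a board.

- At ($\nu$-R) or ($\exists$-R), keep the assignment and the record.
- At ($\forall$-R), give the eigenvariable the appropriate coordinate of the answer of $\beta$.
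- At ($\wedge$-R), the board is $\tau(s,a,b,t)\wedge(\nu W)(t)$. If $\tau$ is false, take the left premise, where the board disappears. Otherwise take the right premise and append this round to the record.

No axiom or valid constraint leaf can be refuted, so the walk is infinite. It is computable from $\beta$.

The boards along the walk form a tree under the parent relation. Its levels can be listed using $\beta$, and each has at most $k$ elements, where $k$ is the width. The trace condition gives a branch that is unfolded infinitely often. Between two unfoldings its record gains a round. Its records therefore form an infinite play with the property in the last sentence of the lemma.

It remains to compute this branch. The tree has at most $k$ infinite branches, so ours contains a vertex that lies on no other. Fix the finite part up to that vertex as a constant of the program. From there on, each vertex of the branch has exactly one child with an infinite branch through it. By König's lemma, the other children have finitely many descendants. We find the correct child by listing deeper levels until only its descendants remain. ∎

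Applied at the root, the lemma shows that Player 1 cannot force a win in a provable game. Safety games are determined, so a winning strategy exists.

### 3.2 Unfolding One Board at a Time

Under Principle 1 of [20], the sequents to be unfolded have the form $\varphi\vdash(\nu W)(s)$. In this case counterplay does give a strategy.

**Proposition 3.2.** *Suppose that the conclusion of every ($\nu$-R) in a proof has exactly one board. Then one can compute from the proof a constraint defining a positional winning strategy.*

*Proof.* Let $I$ consist of the values of the arguments of principal atoms at ($\nu$-R) nodes, under assignments refuting those nodes. There are finitely many nodes, so a constraint defines $I$. Lemma 3.1 at the root shows that $I$ contains all initial states.

We claim that every $s\in I$ has an action $a$ such that $\mathit{next}(s,a,b)$ is defined and belongs to $I$ for all $b$. Otherwise, let $\beta$ answer every first action from $s$ with a $b$ violating this condition. Apply Lemma 3.1 at a node witnessing $s\in I$. It gives an infinite play following $\beta$ whose states all lie in $I$, a contradiction.

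Both $\mathbb Z$ and $\mathbb Q$ have effective definable choice in our language. Use it to select such an $a$ as a function of $s$. ∎

## 4 The Lower Bound: Playing on Two Boards

We describe proofs by the following derived step. To *play $a$* on a board $(\nu W)(s)$, apply ($\nu$-R), instantiate the action by the terms $a$, and introduce fresh variables $b$. Once the constraints of the sequent guarantee $\tau(s,a,b,t)$ for some terms $t$, apply ($\exists$-R) and ($\wedge$-R). The left premise weakens to a valid constraint leaf. In the right premise the board has become $(\nu W)(t)$. This step does not increase the number of boards.

### 4.1 A First Example

**Example 4.1.** Take a deterministic register machine that simulates $\Phi_e(e)$ on input $e$ and repeats its final configuration after halting. Player 1 selects a configuration $c$. Player 0 chooses a bit $i$, entering the state $\mathsf{run}(i,c)$. Each later round advances the machine by one step, except that the game is stuck if the machine has halted with output $i$.

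To prove this game, contract the initial board and play $0$ on one copy and $1$ on the other. This leaves

$$\vdash(\nu W)(\mathsf{run}(0,c)),\ (\nu W)(\mathsf{run}(1,c)).$$

Distinguish cases by theory cuts. If $c$ has halted with output $i\in\{0,1\}$, discard board $i$ and unfold the other in a loop. Otherwise name the next configuration by a theory cut and ($\exists$-L), advance both boards, and link back. Every loop unfolds all its boards, so this is a proof of width two.

A winning strategy computes a function $d:\mathbb N\to\{0,1\}$ with $d(e)\ne\Phi_e(e)$ whenever the latter is defined. No such function is computable. ∎

### 4.2 Choosing a Side

In the example, the proof avoids choosing between two options by keeping both. We now let the options be the two sides of another game.

A *duel* is a decidable directed graph $E$ on $\mathbb N$. From a given vertex, players First and Second alternately move a token along edges. A strategy is a total function from finite sequences of vertices to vertices. It is *safe from $u$* if it returns a legal move after every finite path from $u$ that follows it and has its owner to move.

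Both players may have safe strategies from the same vertex. Playing two such strategies against each other computes an infinite path.

**Lemma 4.2.** *For every duel $E$ there is a game $G_E$ with a proof of width two and the following property. Every winning strategy computes, uniformly in $u$, a choice of First or Second and a safe strategy for that player from $u$.*

*Proof.* We first replace $E$ by a graph defined by a constraint. Take a deterministic register machine over $\mathcal D$ with instructions for copying, adding $\pm1$ and testing signs. On input $u\in\mathbb N$ and $v\in\mathcal D$, it keeps a copy of $v$, always halts, and accepts exactly when $v\in\mathbb N$ and $E(u,v)$. Over $\mathbb Q$, integrality is tested by repeated subtraction.

Define $\widehat E$ by the following edges, coding its vertices as tagged tuples of a fixed length:

$$
\begin{aligned}
\langle u\rangle&\to\langle \mathit{init}(u,v),0\rangle &&\text{for every }v,\\
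\langle c,0\rangle&\to\langle c,1\rangle,\\
\langle c,1\rangle&\to\langle c',0\rangle &&\text{if the machine steps from $c$ to $c'$},\\
\langle c,1\rangle&\to\langle v\rangle &&\text{if $c$ is accepting and holds $v$}.
\end{aligned}
$$

Here halting configurations take no further machine step. After a player proposes $v$ at $\langle u\rangle$, all moves are forced. She eventually moves to $\langle v\rangle$ if $E(u,v)$, and is stuck otherwise. Thus a safe strategy from $\langle u\rangle$ in $\widehat E$ uniformly computes one from $u$ in $E$, for the same player.

The game $G_E$ has the single initial state $\mathsf{start}$ and the following transitions.

| State | Next state after actions $a,b$ |
|---|---|
| $\mathsf{start}$ | $\mathsf{pick}(b)$ |
| $\mathsf{pick}(x)$ | $\mathsf{mine}(x)$ if $a=\vec0$, otherwise $\mathsf{yours}(x)$ |
| $\mathsf{mine}(x)$ | $\mathsf{yours}(a)$ if $\widehat E(x,a)$, otherwise undefined |
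| $\mathsf{yours}(x)$ | $\mathsf{mine}(b)$ if $\widehat E(x,b)$, otherwise $\mathsf{sink}$ |
| $\mathsf{sink}$ | $\mathsf{sink}$ |

Against the opening $b=\langle u\rangle$, a winning strategy chooses a side and then plays that side safely. This is the required property.

We now give the cyclic proof. The sequent $\vdash(\nu W)(\mathsf{sink})$ is proved by playing one round and linking back. From the root, play one round to reach $\mathsf{pick}(x)$, contract, and make both choices. It remains to prove

$$\vdash(\nu W)(\mathsf{mine}(x)),\ (\nu W)(\mathsf{yours}(x)).\tag{2}$$

Play $\vec0$ on the second board, obtaining a fresh $b$, and cut on $\widehat E(x,b)$.

- If the constraint is false, this board becomes $(\nu W)(\mathsf{sink})$. Discard everything else.
- If it is true, this board becomes $(\nu W)(\mathsf{mine}(b))$. Play $b$ on the first board, which becomes $(\nu W)(\mathsf{yours}(b))$. Weakening, exchange and substitution lead back to (2).

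An infinite path eventually stays in the sink loop or in the loop through (2). Each traversal of the latter unfolds both boards and keeps both. Hence the trace condition holds. ∎

A *labelling* of a duel is a function $f:\mathbb N\to\mathbb N$ such that

- (L1) if $f(u)=v+1$, then $E(u,v)$ and $f(v)=0$;
- (L2) if $f(u)=0$ and $E(u,v)$, then $f(v)\ne0$.

In particular, a vertex has a nonzero label exactly when some successor has label zero.

**Lemma 4.3.** *Every winning strategy for $G_E$ computes a labelling of $E$ or an infinite path in $E$.*

*Proof.* Use the choices and strategies given by Lemma 4.2. Put $f(u)=0$ if Second is chosen at $u$. Put $f(u)=v+1$ if First is chosen and her first move is $v$.

If (L1) fails at $u,v$, then First is chosen at $v$. But the continuation of the strategy from $u$ is safe for Second from $v$. If (L2) fails at $u,v$, then Second is chosen at $v$. But the continuation of the strategy from $u$, after the move to $v$, is safe for First from $v$.

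In either case we obtain safe strategies for both players from $v$, and hence an infinite path. If neither condition fails, $f$ is a labelling. ∎

### 4.3 A Duel Played along Its Own Labellings

We next construct a duel for which both outcomes of Lemma 4.3 are hard.

**Lemma 4.4.** *There is a duel $E_*$ in which every infinite path computes a labelling, and every labelling computes a jump descent.*

*Proof.* We define $E_*$ together with a tree $T\subseteq\mathbb N^*$. The vertices are $\mathsf{In}(\rho,y)$, $\mathsf{Out}(\rho,y)$ and $\mathsf{Diff}(\rho,\sigma)$, where $\rho\in\mathbb N^*$, $y\in\mathbb N$ and $\sigma\in\{0,1\}^*$. Number them effectively so that the number of $\mathsf{In}(\rho,y)$ exceeds $|\rho|$. Unused numbers have no edges.

Write $\Phi_x^\sigma(x){\downarrow}$ if this computation halts within $|\sigma|$ steps and queries only positions below $|\sigma|$. With $\langle c,x\rangle$ a computable pairing, the edges are

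$$
\begin{aligned}
\mathsf{In}(\rho,\langle c,x\rangle)&\to\mathsf{Diff}(\rho c,\sigma)&&\text{if }\rho c\in T\text{ and }\Phi_x^\sigma(x){\downarrow},\\
\mathsf{Diff}(\rho,\sigma)&\to\mathsf{In}(\rho,y)&&\text{if }y<|\sigma|\text{ and }\sigma(y)=1,\\
\mathsf{Diff}(\rho,\sigma)&\to\mathsf{Out}(\rho,y)&&\text{if }y<|\sigma|\text{ and }\sigma(y)=0,\\
\mathsf{Out}(\rho,y)&\to\mathsf{In}(\rho,y).
\end{aligned}
$$

A sequence $\eta$ belongs to $T$ if the following hold for every $u<|\eta|$:

- if $\eta(u)=v+1$, then $E_*(u,v)$, and $\eta(v)=0$ in case $v<|\eta|$;
- if $\eta(u)=0$, $v<|\eta|$ and $E_*(u,v)$, then $\eta(v)\ne0$.

Deciding whether $\eta\in T$ requires finitely many edge tests at vertices $u<|\eta|$. Such a test consults $T$ only on a sequence of length at most $u$. The definition is therefore a recursion on length, and both $T$ and $E_*$ are decidable. The set $T$ is closed under prefixes, and its infinite branches are exactly the labellings of $E_*$.

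An infinite path in $E_*$ uses edges of the first kind infinitely often. Each extends $\rho$ to a longer member of $T$, while other edges leave $\rho$ unchanged. So the path computes a branch of $T$, which is a labelling.

Now let $f$ be a labelling, and put

$$A_\rho=\{y\mid f(\mathsf{In}(\rho,y))\ne0\}.$$

The label of $\mathsf{Out}(\rho,y)$ is nonzero exactly when $y\notin A_\rho$. Hence the label of $\mathsf{Diff}(\rho,\sigma)$ is zero exactly when $\sigma$ is an initial segment of $A_\rho$. For $\rho c\in T$, the first kind of edge then gives

$$\langle c,x\rangle\in A_\rho\iff x\in(A_{\rho c})'.\tag{3}$$

Since $f$ is itself a branch of $T$, we can apply (3) along $f$. Let $X_n=A_{f(0)\cdots f(n-1)}$. Then

$$X_{n+1}'=\{x\mid\langle f(n),x\rangle\in X_n\}.$$

Both $X_n$ and a program for this reduction are computable from $f$, uniformly in $n$. ∎

**Theorem 4.5.** *The game $G_*=G_{E_*}$ has a proof of width two, and each of its winning strategies computes a jump descent.*

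*Proof.* Combine Lemmas 4.2, 4.3 and 4.4. ∎

Since provable games have winning strategies, this also shows that jump descents exist.

## 5 The Upper Bound: From Counterplay to Strategies

A wide proof can keep many boards, abandon some, and return to earlier choices. This section shows that a jump descent nevertheless suffices to win.

### 5.1 Solving Duels with a Jump Descent

**Lemma 5.1.** *Let $Y$ compute a jump descent, and let $u$ be a vertex of a duel. Then $Y$ computes an infinite path from $u$, or a safe strategy from $u$ for one of the players.*

*Proof.* Let the descent be $(X_n,e_n)_n$. Call a vertex *$n$-solved* if $X_n$ computes a safe strategy from it for some player. The statement that $\Phi_e^X$ is a total safe strategy from $v$ for a given player is $\Pi^0_2$ relative to $X$, uniformly in $e$ and $v$.

We claim that a vertex $w$ is $n$-solved if all its successors are $(n+2)$-solved. Suppose first that Second has an $X_{n+2}$-computable safe strategy from some successor. Then First moves there from $w$ and follows it. Otherwise, First has an $X_{n+2}$-computable safe strategy from every successor $v$. Given $v$, the oracle $X_{n+2}''$ can find a program for one. Second plays from $w$ by waiting for the move to $v$ and then using that program. Since $X_{n+2}''\le_T X_n$, the claim follows.

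Being $n$-solved is a $\Sigma^0_3$ property relative to $X_n$. Moreover, $Y$ computes $X_n'''$ uniformly for $n\ge3$, through

$$X_n'''\le_T X_{n-1}''\le_T X_{n-2}'\le_T X_{n-3}.$$

Programs for these reductions are obtained effectively from the $e_i$. Thus $Y$ decides whether a vertex is $n$-solved, uniformly for $n\ge3$.

If $u$ is $3$-solved, we are done. Otherwise set $u_0=u$. Given a vertex $u_i$ that is not $(3+2i)$-solved, search for a successor $u_{i+1}$ that is not $(5+2i)$-solved. One exists by the claim. This computes an infinite path. ∎

### 5.2 Using a Strategy as Its Own Clock

Lemma 5.1 cannot be applied directly to a safety game. An infinite path is only one play, and Player 1 can always move safely because all his actions are legal. We therefore require him to advance a clock, by extending a sequence in a tree at every round. The tree is chosen so that an infinite run of the clock reveals a strategy for Player 0.

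**Theorem 5.2.** *An oracle that computes a jump descent wins every provable game.*

*Proof.* Let $Y$ be such an oracle and $(\iota,\tau)$ a provable game. We define a duel $E$ and a tree $T$ simultaneously. The edges are

$$
\begin{aligned}
\mathsf{root}&\to(s,\epsilon)&&\text{if }\iota(s),\\
(s,\rho)&\to(s,a,\rho)&&\text{for every }a,\\
(s,a,\rho)&\to\mathsf{dead}&&\text{if $\mathit{next}(s,a,b)$ is undefined for some $b$},\\
(s,a,\rho)&\to(t,\rho c)&&\text{if $\rho c\in T$ and $\mathit{next}(s,a,b)=t$ for some $b$}.
\end{aligned}
$$

The vertex $\mathsf{dead}$ has no successor. From $\mathsf{root}$, First takes the role of Player 1 and Second that of Player 0. We call $\rho$ the *clock*.

Number finite sequences of vertices effectively, so that proper prefixes have smaller numbers and the number of a sequence is at least the length of every clock in it. A sequence $\eta\in\mathbb N^*$ can then be read as an initial part of the table of a strategy for Second. Put $\eta\in T$ unless there is an $E$-path $p$ from $\mathsf{root}$ such that

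- the number of $p$ is less than $|\eta|$;
- $p$ follows $\eta$ and has Second to move; and
- $\eta(p)$ is not a successor of the last vertex of $p$.

This test consults $T$ only on clocks shorter than $|\eta|$; note that the moves of Second do not depend on $T$. Hence $T$ and $E$ are well defined and decidable. The set $T$ is closed under prefixes, and its infinite branches are exactly the safe strategies for Second from $\mathsf{root}$.

*Step 1: $Y$ computes a branch of $T$.* Apply Lemma 5.1 at $\mathsf{root}$. There are three cases.

If $Y$ computes an infinite path, its clocks form a branch. If $Y$ computes a safe strategy for Second, that strategy is a branch.

Suppose finally that $Y$ computes a safe strategy $g$ for First. Its first move selects an initial state $s_0$. Define a strategy $\beta$ for Player 1 from $s_0$ as follows. It copies each action of Player 0 into the duel, obtains the reply of $g$, and searches for a $b$ witnessing that edge. Such a $b$ exists because $g$ is safe. On histories that do not follow it, $\beta$ returns $\vec0$. Thus $\beta$ is computable from $Y$.

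The assignment $s\mapsto s_0$ refutes the root of the cyclic proof. By Lemma 3.1, $Y$ computes an infinite play following $\beta$. Along this play $g$ never moves to $\mathsf{dead}$, since the game would then be stuck. The corresponding path in the duel is therefore infinite, and its clocks form a branch.

*Step 2: every branch $f$ computes a winning strategy.* Player 0 simulates the duel, using $f$ as the strategy of Second. After $n$ rounds she sets the clock to $f(0)\cdots f(n-1)$. These clocks belong to $T$, so each completed round of the game gives a legal move of First.

Suppose she chose an action $a$ at a state $s$ with $\mathit{next}(s,a,b)$ undefined for some $b$. Then First could move to $\mathsf{dead}$, where $f$ has no legal reply. This contradicts the safety of $f$. So the game never gets stuck. ∎

*Proof of Theorem 1.2.* The game $G_*$ is provable, so (1) implies (2). Theorem 4.5 shows that (2) implies (3), and Theorem 5.2 shows that (3) implies (1). ∎

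### 5.3 Provable Games and Winnable Games

Jump descents are powerful, so one may ask whether they simply win every winnable game. They do not. We use the following theorem of Steel [19]:

> For an arithmetical relation $P$, there is no sequence of sets $(A_n)_n$ such that, for all $n$, $A_{n+1}'\le_T A_n$ and $A_{n+1}$ is the unique $B$ satisfying $P(A_n,B)$.

**Theorem 5.3.** *There are a game $G$ with a winning strategy and an oracle that wins every provable game but does not win $G$.*

*Proof.* Code jump descents as sets. Being a jump descent is an arithmetical property.

Suppose every jump descent $A$ computes $B'$ for some jump descent $B$. Let $P(A,B)$ say that $B=\Phi_e^A$, where $\langle e,d\rangle$ is least such that $\Phi_e^A$ is a jump descent with jump $\Phi_d^A$. This relation is arithmetical. Iterating it from any jump descent contradicts Steel's theorem. So some jump descent $A$ computes no member of

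$$\mathcal C=\{B\oplus B'\mid B\text{ is a jump descent}\}.$$

The class $\mathcal C$ is nonempty and arithmetical. Adding Skolem functions to its definition gives a decidable tree $R\subseteq\mathbb N^*$ that has a branch, and whose branches all compute members of $\mathcal C$.

In the game $G$, Player 0 repeatedly extends a finite sequence by one number. As in Lemma 4.2, a register machine checks each extension, and the game is stuck if the sequence leaves $R$. The actions of Player 1 are ignored. A branch of $R$ gives a winning strategy, and every winning strategy computes a branch. Hence $A$ does not win $G$, although it wins every provable game by Theorem 5.2. ∎

## 6 Related Work

### 6.1 Cyclic proofs and game solving

*Proof search.* The proof system and the formulation of games come from Tsukada and Unno [20], who build on cyclic proofs [5] and on the solver of Farzan and Kincaid [8]. Their account concerns search with one occurrence of the fixed-point predicate per open sequent. Proposition 3.2 confirms that this discipline supports synthesis. Theorem 1.2 determines what is lost when it is dropped.

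*Cuts.* Cut elimination fails for cyclic proofs [15], so the restriction to theory cuts cannot be assumed harmless. Our lower bound applies to any system containing the proof of Lemma 4.2. Our upper bound uses the restriction in Lemma 3.1, where every board must have a parent and lie on the right.

*Classical proofs as strategies.* The proof of sequent (2) is the familiar copycat strategy of game semantics [3]. Reading contraction as permission to revise a move follows Coquand [6]. Bodwin and Grossman [4] show that finding a winning move can be PSPACE-hard in finite games whose winner is known by strategy stealing. The additional point in Lemma 3.1 is that the bounded width of a cyclic proof makes the surviving play computable from the opponent.

### 6.2 Computability of strategies

Rabin [16] gave a game with computable rules and no computable winning strategy. Blass [2] showed that even hyperarithmetic strategies can fail to exist. Open determinacy is equivalent to arithmetical transfinite recursion [18], and uniform versions of these principles are compared in [14]. These results concern games without a cyclic certificate. By Theorem 5.3, the class of all winnable games has a different answer from ours.

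Descending sequences of jumps go back to Harrison [12]. The self-referential trees in Sections 4.3 and 5.2 adapt the diagonal idea behind the method of pseudohierarchies [18, Section V.4]. Lemma 5.1 adapts the two-jump argument of Enderton and Putnam [7]. The zero set of a labelling is a kernel of the graph, and the logical strength of kernel existence is studied in [1]. The alternative in Lemma 4.3 resembles Goh's two-sided transfinite recursion [11], which asks for a jump hierarchy or a descending sequence. We are not aware of an earlier characterization of the oracles that win all cyclically provable games.

The determinacy used after Lemma 3.1 is the Gale–Stewart theorem [10]. The diagonalizing functions of Example 4.1 are studied in [13]. For work on enlarging safety proof systems in the absence of a controlling player, see [9].

## 7 Conclusion and Future Work

For linear-arithmetic safety games and cyclic proofs with theory cuts, unfolding one board at a time yields definable strategies. Allowing two boards raises the worst-case cost of a strategy to a jump descent, and no larger width raises it further. A solver that adopts general cyclic-proof search therefore remains sound about the winner, but it needs an additional discipline if it is to synthesize strategies.

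Two questions remain open. One is to find the corresponding bound when cut formulas may contain $\nu W$. The other is to find a syntactic condition that permits several boards to be unfolded together and still guarantees a computable strategy.
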